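# SHARP AND IMPROVED ERROR BOUNDS IN THE MAXIMIZING TRAVELING SALESMAN PROBLEM FOR SPECIAL MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M(n,\alpha)$ consist of the non-negative $n\times n$ matrices in which each entry adjacent to the diagonal is at least $\alpha$ times each remaining entry. For $\alpha\ge3$, Blokh and Gutin approximated the maximizing traveling salesman problem on this class in linear time with relative error at most $n/(2\alpha(n-1))$. We give a deterministic polynomial algorithm with relative error at most $3/(17\alpha-10)$ for all $\alpha\ge3$. We also find the exact worst-case error of the linear algorithm for all $n\ge4$ and $\alpha\ge1$. For every fixed $\alpha>0$ its worst-case error tends to $\max\{1-\alpha,\,1/(3\alpha+1)\}$ as $n\to\infty$, and no algorithm reading $o(n^2)$ entries has a smaller limit. Unless P = NP, the order $1/\alpha$ cannot be improved in polynomial time.

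## 1. Introduction

In the maximizing traveling salesman problem (MTSP) one seeks a Hamiltonian cycle of largest weight in a complete digraph whose arc weights form a non-negative matrix $W=[w_{ij}]$. We study it for the class $M(n,\alpha)$, $\alpha>0$, of non-negative $n\times n$ matrices satisfying

$$\min_{|i-j|=1}w_{ij}\ \ge\ \alpha\max_{|i-j|\ne1}w_{ij}. \tag{1}$$

The class was introduced by Blokh and Gutin [1], together with the class $M(n)$ of non-negative matrices that vanish whenever $|i-j|\neq1$. They solved the MTSP on $M(n)$ in time $O(n)$ and proved it NP-hard on $M(n,\alpha)$. For $\alpha\ge3$ they showed that running their algorithm with the small entries ignored gives relative error at most $n/(2\alpha(n-1))$.

We improve this bound in two steps. First we settle what can be done in linear time. For $\alpha\ge1$, $n\ge4$ and $m=\lfloor n/2\rfloor$, the worst-case error of the algorithm of [1] is exactly $m/(\alpha(n+m-2)+m)$ (Theorem 2). For every fixed $\alpha>0$ its worst-case error tends to

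$$r(\alpha)=\max\Big\{1-\alpha,\ \frac1{3\alpha+1}\Big\},$$

and any fixed improvement on $r(\alpha)$ requires reading $\Omega(n^2)$ entries, even with randomization (Theorems 2 and 3).

Then we pass this barrier. For $\alpha\ge3$, a deterministic polynomial algorithm has error at most $3/(17\alpha-10)$ (Theorem 5). Thus for large $\alpha$ and $n$ the guarantee falls from $0.5/\alpha$ to about $0.177/\alpha$, and for $\alpha=3$ it falls from $1/6$ to $3/41$. On the other hand, for $\alpha\ge1$ every fixed error below $1/(206(3\alpha+1))$ is NP-hard to achieve (Theorem 4). We do not claim that the constant $3/17$ is optimal, and the running time in Theorem 5 has a very large constant factor.

For arbitrary non-negative matrices, Kaplan et al. [4] obtained relative error $1/3$, and a preprint of Paluch [6] gives $3/10$. These guarantees do not improve as $\alpha$ grows. Blokh and Levner [2] gave a linear approximation algorithm for related quasi-banded matrices. We have not been able to consult the text of [2], but Theorem 3 applies to every linear algorithm that accepts all of $M(n,\alpha)$.

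Several tools below are borrowed. Heavy arcs of alternating directions, and the exchange of three light arcs for one heavier arc, come from [1]. Hiding a random cycle is a familiar way to prove query lower bounds (cf. [3]). Lemma 7 is due to [4]. Threshold rounding, configuration linear programs and conditional expectations are standard.

## 2. Notation and Definitions

Throughout, $n\ge4$, and $G[W]$ is the complete digraph on $1,\dots,n$ with arc weights $w_{ij}$. A *tour* is a Hamiltonian cycle, $w(X)$ is the total weight of an arc set $X$, and $\mathrm{opt}$ is the largest weight of a tour. The *relative error* of a tour $H$ is $(\mathrm{opt}-w(H))/\mathrm{opt}$, taken to be $0$ if $\mathrm{opt}=0$.

A *path cover* is an arc set forming vertex-disjoint directed paths. Isolated vertices count as paths. Every path cover extends to a tour of no smaller weight.

As in [1], an arc $(i,j)$ is *basic* if $|i-j|=1$. The matrix $W^*\in M(n)$ is obtained from $W$ by setting the non-basic entries to zero, and $T^*$ is any maximum tour of $G[W^*]$. Such a tour can be found in time $O(n)$ [1, Theorem 2].

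If $W\in M(n,\alpha)$ has a zero basic entry, then $W=W^*$ and $T^*$ is optimal. Otherwise we scale $W$. So we always assume that *basic arcs weigh at least $\alpha$ and non-basic arcs at most $1$*.

## 3. Matrices from $M(n)$

This section concerns only $W^*$. Call a path cover *basic* if all its arcs are basic, and let $\Gamma$ be the largest weight of a basic path cover. The basic arcs of any tour form a path cover, and those of $T^*$ weigh exactly $\Gamma$. Hence $w(T^*)\ge\Gamma\ge\alpha(n-1)$.

For $s\in\{0,1\}^n$ put

$$B(s)=\{(i,i+1):s_i=s_{i+1}=1\}\cup\{(i+1,i):s_i=s_{i+1}=0\}.$$

This is a basic path cover. A basic path runs monotonically through an interval, so every basic path cover is contained in some $B(s)$.

**Lemma 1.** *Let $B$ be a random basic path cover with any distribution. Let $q_i^+$ and $q_i^-$ be the probabilities that no arc of $B$ leaves, respectively enters, the vertex $i$. Put*

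$$b=\mathbf E\,w(B),\qquad k=n-\mathbf E|B|=\sum_iq_i^+=\sum_iq_i^-,\qquad d=\sum_i\min\{q_i^+,q_i^-\}.$$

*Then*

$$2k\le n+d, \tag{2}$$
$$b+\alpha(n+k-2)\le2\Gamma, \tag{3}$$
$$b+\alpha(d-1)\le\Gamma. \tag{4}$$

**Proof:** Summing $q_i^++q_i^-\le1+\min\{q_i^+,q_i^-\}$ gives (2). The $2(n-1)$ basic arcs form two paths, so together they weigh at most $2\Gamma$. On average $n+k-2$ of them lie outside $B$, which gives (3).

For (4), let $f_i$ and $f_i'$ be the probabilities that $(i,i+1)\in B$ and that $(i+1,i)\in B$, both taken as zero for $i=0,n$. The interval $I_i=[f_i,1-f_i']$ is non-empty; let $\mu_i$ be its midpoint. We have

$$q_i^+=1-f_i-f'_{i-1}\ge0,\qquad q_i^-=1-f_{i-1}-f_i'\ge0.$$

So $I_{i-1}$ and $I_i$ intersect, and $|\mu_i-\mu_{i-1}|=|q_i^+-q_i^-|/2$. Two intersecting intervals have a common point between their midpoints. Choose such a point $t_i\in I_{i-1}\cap I_i$ for $i=1,\dots,n$. Then

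$$\sum_{i=1}^{n-1}|t_{i+1}-t_i|\le\sum_{i=1}^n|\mu_i-\mu_{i-1}|=k-d.$$

Take $\theta$ uniform in $[0,1]$, and let $s_i=1$ exactly when $\theta<t_i$. Since $t_i,t_{i+1}\in I_i$, each basic arc is at least as likely to lie in $B(s)$ as in $B$. Moreover,

$$\mathbf E|B(s)|=n-1-\sum_{i=1}^{n-1}|t_{i+1}-t_i|\ge\mathbf E|B|+d-1.$$

Therefore $\Gamma\ge\mathbf E\,w(B(s))\ge b+\alpha(d-1)$. □

## 4. Matrices from $M(n,\alpha)$: Linear Time

We first describe the matrices used in the lower bounds. Let $m=\lfloor n/2\rfloor$. Let $R_j$ be the basic path on $\{2j-1,2j\}$ for $j<m$, and on $\{2m-1,\dots,n\}$ for $j=m$, increasing for odd $j$ and decreasing for even $j$. Its arc between $2j-1$ and $2j$ is called *heavy*. For $i\ne j$, the arc from the last vertex of $R_i$ to the first vertex of $R_j$ is non-basic.

Given an $m\times m$ zero-one matrix $A=[a_{ij}]$, define $W(A)\in M(n,\alpha)$ as follows.

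- The heavy arcs of $R_1$ and $R_m$ weigh $2\alpha$, and the other heavy arcs weigh $3\alpha$.
- All remaining basic arcs weigh $\alpha$.
- For $i\neq j$, the arc from the last vertex of $R_i$ to the first vertex of $R_j$ weighs $a_{ij}$.
- All other entries are zero.

Let $B$ be a basic path cover, and let $\chi_j\in\{0,1\}$ indicate whether it contains the heavy arc of $R_j$. If $\chi_j=\chi_{j+1}=1$, then $B$ has no arc between $2j$ and $2j+1$. Hence

$$w(B)\le\alpha(n-1)+\alpha\sum_{j=1}^{m-1}(\chi_j+\chi_{j+1}-\chi_j\chi_{j+1})\le\alpha(n+m-2).$$

Equality holds both for the path $(1,2,\dots,n)$ and for $R_1\cup\dots\cup R_m$. So if $A$ is the adjacency matrix of a directed Hamiltonian cycle, then

$$\Gamma=\alpha(n+m-2),\qquad \mathrm{opt}=\Gamma+m. \tag{5}$$

**Theorem 2.** *Let $n\ge4$, $m=\lfloor n/2\rfloor$ and $W\in M(n,\alpha)$.*

*(a) If $\alpha\ge1$, the relative error of $T^*$ is at most*
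$$\frac{m}{\alpha(n+m-2)+m}.$$
*This is best possible for every such $n$ and $\alpha$, however ties in the choice of $T^*$ are broken.*

*(b) For every $\alpha>0$, the relative error of $T^*$ is at most $r(\alpha)+1/(n-1)$.*

**Proof:** Apply Lemma 1 to the fixed set $B$ of basic arcs of a maximum tour. Then $k$ is the number of paths of $B$, $d$ is the number of its isolated vertices, and $\mathrm{opt}\le b+k$.

(a) Put $\Delta=\mathrm{opt}-\Gamma$. As $b\le\Gamma$, we have $0\le\Delta\le k$.

We claim that $\Delta\le m$. If $B$ is empty, then $\Delta\le n-\alpha(n-1)\le1$. Otherwise the non-trivial paths of $B$ can be prolonged by $d$ basic arcs to absorb all isolated vertices. Then $\Gamma\ge b+\alpha d$, so $\Delta\le k-d$. This is the number of non-trivial paths, which is at most $m$.

Substituting $b\ge\Gamma+\Delta-k$ in (3) gives

$$\Gamma\ge\Delta+(\alpha-1)k+\alpha(n-2)\ge\alpha(n+\Delta-2).$$

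So the error is at most $\Delta/(\alpha(n+\Delta-2)+\Delta)$. This increases with $\Delta$, and the bound follows.

For sharpness take $W(A)$, where $A$ represents the cycle $(m,m-1,\dots,1,m)$. The only non-basic arc of positive weight entering $1$ is $(3,1)$. Thus $(1,2,\dots,n,1)$ has weight $\Gamma$, is a valid choice of $T^*$, and attains the bound by (5). Adding an arbitrarily small positive number to every $w_{i,i+1}$ makes it the only choice.

(b) Adding (3) and (4) and using (2), we get $2b+3\alpha(k-1)\le3\Gamma$. Since $0\le b\le\Gamma$,

$$\mathrm{opt}-1\le\frac\Gamma\alpha+\Big(1-\frac2{3\alpha}\Big)b\le\lambda\Gamma,\qquad\text{where }\lambda=\max\Big\{\frac1\alpha,\ 1+\frac1{3\alpha}\Big\}.$$

The error is therefore at most $1-1/\lambda+1/(\lambda\,\mathrm{opt})$. Here $1-1/\lambda=r(\alpha)$ and $\lambda\,\mathrm{opt}\ge n-1$. □

**Theorem 3.** *For all $\alpha,\varepsilon>0$ there is $\delta>0$ such that the following holds for all sufficiently large $n$. Every randomized algorithm that reads at most $\delta n^2$ entries and outputs a tour has expected relative error at least $r(\alpha)-\varepsilon$ on some matrix from $M(n,\alpha)$.*

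**Proof:** By averaging, it suffices to treat deterministic algorithms on a random matrix.

Let $C$ be a uniformly random directed Hamiltonian cycle on $N$ vertices. Suppose that a deterministic procedure adaptively tests at most $K$ distinct arcs for membership in $C$, and call a positive answer a *hit*. Let $1\le t<N$. The positions of the first $t$ hits in the sequence of tests determine the arcs hit. Any $t$ given arcs all lie in $C$ with probability at most $(N-t-1)!/(N-1)!$. So the probability of $t$ or more hits is at most

$$\binom Kt(N-t)^{-t}\le\Big(\frac{eK}{t(N-t)}\Big)^t.$$

Fix $0<\eta\le1/4$ and take $t=\lceil\eta N\rceil$. If $K\le\eta N^2/12$ and $N$ is large, this probability is at most $2^{-t}$, so the expected number of hits is at most $2\eta N$.

Put $\delta=\eta/100$, and let the algorithm also read the $n$ entries on its output tour $H$. In both cases below, reading an entry amounts to at most one test, and $\delta n^2+n\le\eta N^2/12$ for large $n$.

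If $\alpha\ge2/3$, take $N=m$ and the matrix $W(A)$, where $A$ represents $C$. Then $w(H)$ is at most $\Gamma$ plus the number of hits. By (5), the expected error is at least $(1-2\eta)m/(\Gamma+m)$, which tends to $(1-2\eta)/(3\alpha+1)=(1-2\eta)r(\alpha)$.

If $\alpha<2/3$, take $N=n$. Give weight $\alpha$ to the basic arcs, $1$ to the non-basic arcs of $C$, and $0$ to the rest. On average $C$ has two basic arcs, so $\mathbf E\,\mathrm{opt}\ge n-2$, while always $\mathrm{opt}\le n$. Also $w(H)$ is at most $\alpha n$ plus the number of hits. So the expected error is at least $1-\alpha-2\eta-2/n$, and here $1-\alpha=r(\alpha)$.

In both cases a small enough $\eta$ completes the proof. □

## 5. Matrices from $M(n,\alpha)$: Polynomial Time

In this section input matrices have rational entries.

**Theorem 4.** *Fix $\alpha\ge1$ and $0\le\eta<1/(206(3\alpha+1))$. It is NP-hard to find a tour with relative error at most $\eta$ for matrices from $M(n,\alpha)$.*

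**Proof:** Karpinski and Schmied [5, Corollary 2] proved that the minimizing asymmetric TSP with distances 1 and 2 is NP-hard to approximate within any factor below $207/206$. Take such an instance, with $m$ cities, distances $\ell_{ij}$ and optimum $\ell^*\ge m$. Increasing $\alpha$ slightly, we may assume that it is rational. Form $W(A)$ with $n=2m$ and $a_{ij}=2-\ell_{ij}$ for $i\ne j$, and raise the two extreme heavy arcs to weight $3\alpha$.

Suppose a tour misses a heavy arc $(u,v)$. Delete the arc leaving $u$ and both arcs at $v$, add $(u,v)$, and complete the resulting path cover to a tour. The deleted arcs are not heavy, so each weighs at most $\alpha$, and the weight does not drop. Hence we may assume that a given tour contains all heavy arcs.

Such tours correspond to tours of the $m$ cities, with length $\ell$ corresponding to weight $(3\alpha+2)m-\ell$. In particular $\mathrm{opt}\le(3\alpha+1)m$. Relative error $\eta$ therefore yields $\ell\le(1+\eta(3\alpha+1))\ell^*$, and this factor is below $207/206$. □

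**Theorem 5.** *There is a deterministic algorithm, with running time bounded by a polynomial in the input size independent of $\alpha$, which for every $\alpha\ge3$ and $W\in M(n,\alpha)$ finds a tour $H$ with*

$$\frac{\mathrm{opt}-w(H)}{\mathrm{opt}}\le\frac3{17\alpha-10}.$$

The algorithm cuts $1,\dots,n$ into blocks of constant length, chooses a path cover in each block by linear programming, and joins the paths. Its analysis rests on four lemmas. The first shows that cutting has a small cost that does not depend on how heavy the basic arcs are.

Put $L=10^4$ and call the vertices divisible by $L$ *separators*. From $T^*$ obtain $s^*$ with $w(B(s^*))=\Gamma$. A path cover is *regular* if, for every separator $i$, each of its arcs at $i$ is basic, and is increasing when $s_i^*=1$ and decreasing when $s_i^*=0$.

**Lemma 6.** *If $\alpha\ge3$, some regular path cover has weight at least $\mathrm{opt}-1-9n/L$.*

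**Proof:** Delete a non-basic arc from a maximum tour to get a path cover $P$. Choose $s$ such that $B(s)$ contains the basic arcs of $P$. A missing arc $(u,v)\in B(s)$ can be inserted at the cost of at most three non-basic arcs: one leaving $u$, one entering $v$, and one on the cycle that may arise. Since $\alpha\ge3$, we may assume that the basic arcs of $P$ are exactly $B(s)$. We keep this property while treating the separators $i$ in turn.

If $s_i=s_i^*$, delete the at most two non-basic arcs at $i$.

Otherwise, say $s_i=0$ and $s_i^*=1$; the other case is symmetric. Let $J$ be the maximal interval containing $i$ on which $s=0$ and $s^*=1$. Obtain $s'$ from $s$ by switching $J$ to ones.

We claim that $w(B(s'))\ge w(B(s))$. Consider the gain in basic weight when $J$ is switched from all zeros to all ones, with the outside coordinates fixed. The arcs inside $J$ contribute a constant. An outside neighbour of $J$ contributes the weight of an increasing arc if its coordinate is 1, and minus the weight of a decreasing arc if it is 0. So the gain is non-decreasing in the coordinates of these neighbours. With the outside coordinates of $s^*$ the gain is non-negative, because $s^*$ is optimal. By maximality of $J$, we have $s_j\ge s_j^*$ at each neighbour $j$. This proves the claim.

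Delete all non-basic arcs incident with $J$ or its neighbours. Interior vertices of $J$ have none, so at most eight arcs are deleted. Now replace $B(s)$ by $B(s')$. All in- and out-degrees remain at most one. The new arcs lie on a single path of $B(s')$, so at most one cycle arises, and we delete a non-basic arc from it.

Each separator costs at most 9. No non-basic arc is ever added, and coordinates of $s$ only change to agree with $s^*$. So the final path cover is regular. □

The next lemma is due to Kaplan et al. [4]; see also [6]. We include a proof for completeness.

**Lemma 7.** *Let $G$ be a loopless directed multigraph with non-negative weights and all in- and out-degrees at most two. Suppose that no two vertices are joined by two arcs in each direction. Then a path cover of weight at least $w(G)/3$ can be found in polynomial time.*

**Proof:** Add two copies of $G$ of weight zero and order the three copies cyclically. Make all in- and out-degrees equal to two by adding arcs of weight zero from each copy to the next. This preserves the hypotheses. Treating components separately, we may assume that $G$ is connected. By König's theorem it splits into two cycle covers $C_1,C_2$. If neither has a 2-cycle, take the heavier one and delete the lightest arc of each cycle.

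Otherwise, let $Z$ be a 2-cycle of $C_2$, say, with vertices $u,v$ named so that $C_1$ has no arc from $u$ to $v$. We colour $G$ with three path covers and take the heaviest. Initially $C_i$ has colour $i$, and all cycles of $C_1$ and $C_2$ except $Z$ are *open*.

A *sweep* starts at a vertex lying on exactly one open cycle. It gives colour 3 to the arc of that cycle leaving the vertex, declares the cycle no longer open, and moves along the arc. It repeats this while the current vertex lies on an open cycle. A *backward sweep* uses entering arcs instead. A vertex lies on an open cycle just before it is visited, and on none once the sweep has left it or stopped there. So no vertex is visited twice, and colour 3 is a path cover.

Sweep first from $u$. If $v$ then lies on an open cycle, sweep backward from $v$. Continue with sweeps until no cycle is open; connectivity always provides a starting vertex. Now each cycle of $C_1$ or $C_2$ other than $Z$ has exactly one arc of colour 3, and it remains to break $Z$.

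If $v$ was never visited, give the arc $(v,u)$ of $Z$ colour 3. This prolongs the path starting at $u$. Otherwise the $C_1$-arcs leaving $u$ and entering $v$ both have colour 3. They are different arcs, so they lie on different cycles of $C_1$. Give the arc $(u,v)$ of $Z$ colour 1. It joins the end of one path of that colour to the start of another. □

For $0\le t\le1$ put $\psi(t)=\min\{2t/3,\ (2t+1)/6\}$.

**Lemma 8.** *Let $Q$ be a path cover of $G[W]$. Let numbers $X_a\ge0$ be given on the arcs $a$ leading from the last vertex of a path of $Q$ to the first vertex of a different path. Suppose that the sum leaving any vertex and the sum entering any vertex are at most 1. Then a tour of weight at least $w(Q)+\sum_aw_a\psi(X_a)$ can be found in polynomial time.*

**Proof:** Take two copies of each such arc $a$, with profits $w_a/3$ and $w_a/6$. Choose a set of copies of largest profit such that at most two leave and at most two enter each vertex. This is a bipartite $b$-matching problem, whose linear relaxation is integral. The values $\min\{2X_a,1\}$ and $\max\{2X_a-1,0\}$ on the two copies are feasible for the relaxation. So the profit obtained is at least $\sum_aw_a\psi(X_a)$.

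Contract the paths of $Q$. The chosen copies form a loopless multigraph. Two vertices joined by both copies of opposite arcs $a,a'$ form a component of profit $(w_a+w_{a'})/2$; there we keep the heavier of $a,a'$. On the rest of the multigraph the profit is at most a third of the weight, and we apply Lemma 7. The arcs kept, together with $Q$, form a path cover, which we extend to a tour. □

The *blocks* are the intervals $[jL,(j+1)L]\cap[1,n]$ for integers $0\le j<n/L$. A *pattern* of a block is a regular path cover with all its arcs inside that block. The union of one pattern from each block is a path cover. Indeed, regularity controls the degrees at separators, and a cycle would have to lie in a single block.

An arc is *long* if it lies in no block and neither of its ends is a separator. Long arcs are non-basic. Every regular path cover consists of one pattern from each block and some long arcs.

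Introduce a variable $x_P\ge0$ for each pattern $P$ of each block, and a variable $y_a\ge0$ for each long arc $a$. For a non-separator $v$, let $p_v^+$ (respectively $p_v^-$) be the sum of $x_P$ over the patterns of its block with no arc leaving (respectively entering) $v$. Consider the linear program

$$\text{maximize}\quad\sum_Pw(P)x_P+\sum_aw_ay_a$$

subject to $\sum_Px_P=1$ in each block and, for each non-separator $v$,

$$\sum_{a\text{ leaving }v}y_a\le p_v^+,\qquad\sum_{a\text{ entering }v}y_a\le p_v^-.$$

Since $L$ is constant, it has $O(n^2)$ variables. Fix an optimal solution, of value $\Lambda$. Choose a pattern in each block independently with probabilities $x_P$, and let $Q$ be their union. From now on $q_v^\pm,b,k,d$ are the quantities of Lemma 1 for the basic arcs of $Q$.

A non-basic arc of $Q$ leaves a non-separator $v$ with probability $q_v^+-p_v^+$. So the non-basic arcs leaving $v$, long ones included, contribute at most $q_v^+$ to $\Lambda$. Together with Lemma 6 this gives, for $\alpha\ge3$,

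$$\mathrm{opt}-1-9n/L\le\Lambda\le b+k. \tag{6}$$

Put $c=(7-2\sqrt6)/12$. Then $0.175<c<0.1751$ and $\sqrt{c/3}=(\sqrt6-1)/6$.

**Lemma 9.** *A tour of weight at least $\Lambda-c(n+k)-(1-2c)d-n/L$ can be found in deterministic polynomial time.*

**Proof:** Consider only long arcs $a=(u,v)$ with $y_a>0$. Put $\sigma_a=\min\{p_u^+,p_v^-\}$ and $\tau_a=\max\{p_u^+,p_v^-\}$, so that $y_a\le\sigma_a\le\tau_a\le1$. Call $a$ *available* if no arc of $Q$ leaves $u$ or enters $v$. Since $u$ and $v$ lie in different blocks, this has probability $\sigma_a\tau_a$. Define

$$\Phi(Q)=w(Q)+\sum_{a\text{ available}}w_a\psi(y_a/\tau_a).$$

This is a sum of terms each depending on at most two blocks. By conditional expectations we can find an outcome $Q$ with $\Phi(Q)\ge\mathbf E\Phi$ in polynomial time.

If an available arc joins the two ends of one path of $Q$, that path contains a separator. So there are at most $n/L$ such arcs, and each contributes less than 1 to $\Phi$. On the other available arcs, the numbers $X_a=y_a/\tau_a$ satisfy the hypothesis of Lemma 8, by the constraints of the program. We obtain a tour of weight at least $\mathbf E\Phi-n/L$.

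It remains to bound $\Lambda-\mathbf E\Phi$. Since $\psi$ is concave, $\psi(0)=0$ and $y_a\le\sigma_a$,

$$\sigma_a\tau_a\,\psi(y_a/\tau_a)\ge y_a\tau_a\,\psi(\sigma_a/\tau_a)=y_a\min\Big\{\frac{2\sigma_a}3,\ \frac{\sigma_a}3+\frac{\tau_a}6\Big\}. \tag{7}$$

Let $g(p)=c/2+\min\{c/p,\,1-2c\}$. We claim that for $0<\sigma\le\tau\le1$,

$$g(\sigma)+g(\tau)+\min\Big\{\frac{2\sigma}3,\ \frac\sigma3+\frac\tau6\Big\}\ge1. \tag{8}$$

Since $g\ge3c/2$ on $(0,1]$, this holds if $g(\sigma)$ or $g(\tau)$ equals $1-3c/2$. Otherwise $g(\sigma)+g(\tau)=c+c/\sigma+c/\tau$. As $c\ge1/6$ and $\tau\le1$, we have $c/\tau+\tau/6\ge c+1/6$. The inequality of arithmetic and geometric means now gives

$$c+\frac c\tau+\frac c\sigma+\frac{2\sigma}3\ge2c+2\sqrt{2c/3}\ge1,$$

$$c+\frac c\tau+\frac\tau6+\frac c\sigma+\frac\sigma3\ge2c+\frac16+2\sqrt{c/3}=1.$$

This proves (8).

The function $\varphi(p)=cp/2+\min\{c,(1-2c)p\}$ is non-decreasing and equals $pg(p)$ for $p>0$. Using (7), (8), $w_a\le1$, the constraints of the program and $p_v^\pm\le q_v^\pm$, we get

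$$\Lambda-\mathbf E\Phi\le\sum_{a=(u,v)}y_a\big(g(p_u^+)+g(p_v^-)\big)\le\sum_{v=1}^n\big(\varphi(q_v^+)+\varphi(q_v^-)\big).$$

The term for $v$ is at most $c(q_v^++q_v^-)/2+c+(1-2c)\min\{q_v^+,q_v^-\}$. These bounds sum to $c(n+k)+(1-2c)d$. □

**Proof of Theorem 5:** If $n\le L$, solve the problem by enumeration. Otherwise let $H$ be the better of $T^*$ and the tour of Lemma 9. No step of the algorithm uses the value of $\alpha$. Put

$$h=w(H),\qquad\Delta=\mathrm{opt}-h-2-10n/L,\qquad\kappa=k-1-\Delta.$$

We have $\Gamma\le h$, and (6) gives $b\ge h-\kappa$. So (3) and (4) yield

$$\alpha(n+k-2)\le h+\kappa,\qquad\alpha(d-1)\le\kappa. \tag{9}$$

By Lemma 9 and (6),
$$\Delta\le c(n+k-2)+(1-2c)(d-1).$$
By (2),
$$3(\kappa+\Delta)=3(k-1)\le(n+k-2)+(d-1).$$
Multiplying both inequalities by $\alpha$ and applying (9), we obtain

$$\alpha\Delta\le ch+(1-c)\kappa,\qquad(3\alpha-2)\kappa\le h-3\alpha\Delta.$$

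Eliminating $\kappa$, and writing $\gamma=1-3c$, gives

$$\Delta\le\frac{3c\alpha+\gamma}{\alpha(3\alpha+\gamma)}\,h\le\frac{c\,h}{\alpha-3/4}.$$

The last step is equivalent to $\alpha\big(9c/4-(1-c)\gamma\big)+3\gamma/4\ge0$. This holds because $9c/4>0.393$ and $0<(1-c)\gamma<0.392$.

Finally, $n>L$ and $h\ge\alpha(n-1)$ give $2+10n/L\le13(n-1)/L\le0.0013\,h/\alpha$. Since $c+0.0013<3/17$, it follows that

$$\mathrm{opt}-h\le\frac3{17}\cdot\frac h{\alpha-3/4}.$$

Hence

$$\frac{\mathrm{opt}-h}{\mathrm{opt}}\le\frac3{17\alpha-39/4}<\frac3{17\alpha-10}.\qquad\square$$
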